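# DINI DIRECTIONAL DERIVATIVES OF CONE-CONVEX MAPPINGS WITH CONE-BOUNDED VALUES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\neq Y$ be a closed convex cone in a normed space $Y$, and let $F$ be a $K$-convex set-valued mapping from a vector space to $Y$ with nonempty $K$-bounded values. For pointed $K$ with nonempty interior, Han, Huang, and Wen proved that the Dini directional derivative of $F$, defined through the sup-inf extension of the oriented distance, exists and is positively homogeneous and convex in the direction. We give a short, self-contained proof which needs neither of these two extra conditions on $K$. We express the oriented distance through the balls contained in $-K$, and then obtain all the assertions from one inequality between difference quotients. As applications, we recover their optimality conditions for $K$-convex problems on convex sets, where the condition for weak minimality assumes a $K$-compact value at the reference point.

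**Keywords.** Cone-convex mapping; Dini directional derivative; Optimality condition; Oriented distance function; Set optimization.

## 1. INTRODUCTION

In set optimization, the values of the objective are sets, which are compared through relations induced by an ordering cone $K$; see [1] for the theory and its applications. Scalarization turns such comparisons into inequalities between numbers. Two standard tools are the Gerstewitz function [2] and the oriented distance of Hiriart-Urruty [3, 4]. Ha [5] extended the latter to a function $h_K$ of two sets, and Jiménez, Novo, and Vílchez [6, 7] used $h_K$ to characterize set relations and minimal solutions.

Han, Huang, and Wen [8] defined Dini directional derivatives of a set-valued mapping by means of $h_K$. Their main result [8, Theorem 4.1] concerns $K$-convex mappings with nonempty $K$-bounded values. It states that the derivative exists, equals the infimum of the difference quotients, and is positively homogeneous and convex in the direction. Their proof translates bounds on $h_K$ into set inclusions whose form depends on the sign of the bound. It therefore needs four preparatory propositions and a calculus for intersections of translated cones, followed by two cases for existence and three for convexity.

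We know of no other written proof of this theorem, but a shorter one can be assembled from related work. Bouza, Quintana, Tammer, and Tuan [9, Lemma 3.7 and Theorem 3.8] showed that the sup-inf extension of the Gerstewitz function, composed with a $K$-convex mapping, is convex. Huerga, Jiménez, Novo, and Vílchez [10] studied convexity for set extensions of the oriented distance. One can start from the dual representation of the oriented distance (see Liu, Ng, and Yang [11] and Han [12, Corollary 2.1]), pass to a marginal function and then to a supremum as in [9], and finally invoke the theory of directional derivatives of convex functions [13, Theorem 23.1].

The aim of this paper is a proof that is more direct than either route. The sign of the oriented distance is dealt with once, in a formula involving balls, and the theorem then follows from the single inequality (4.1). We use no separation theorem, no theorem on convex functions, and no result of [8].

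The ingredients have precedents. Lemma 2.1 is a form of Hiriart-Urruty's description of the oriented distance as an infimal convolution [4]. Proposition 3.1 adapts the computation in [9]. Inequality (4.1) is the classical subadditivity of the perspective of a convex function. Our contribution is to combine them into a complete elementary proof. The attributions to [4] and [10] are made from memory, and no argument below depends on them.

Section 2 fixes the notation and treats the oriented distance, and Section 3 treats $h_K$. Section 4 contains the main theorem and the optimality conditions, and Section 5 concludes. The main theorem uses only Lemmas 2.1, 2.2, 3.1 and Proposition 3.1.

## 2. PRELIMINARIES

Throughout, $X$ is a real vector space, $Y$ is a real normed space with closed unit ball $B_Y$, and $K\neq Y$ is a closed convex cone in $Y$. This includes the setting of [8], where $K$ is also pointed and has nonempty interior (and, implicitly, $Y\neq\{0\}$). We write $y\le z$ if $z-y\in K$. For nonempty $A,B\subseteq Y$, put

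$$A\le^l B \iff B\subseteq A+K,\qquad A\ll^l B\iff B\subseteq A+\operatorname{int}K .$$

A set $A$ is *$K$-bounded* if $A\subseteq \tau B_Y+K$ for some $\tau>0$. It is *$K$-compact* if every cover of $A$ by sets $U_\alpha+K$, with $U_\alpha$ open, has a finite subcover. Taking open balls centered at $0$ shows that $K$-compact sets are $K$-bounded.

**Definition 2.1.** A mapping $F:X\rightrightarrows Y$ is *$K$-convex* on a convex set $D\subseteq X$ if

$$\lambda F(x_1)+(1-\lambda)F(x_2)\subseteq F(\lambda x_1+(1-\lambda)x_2)+K\qquad (x_1,x_2\in D,\ \lambda\in[0,1]).$$

**Definition 2.2.** A point $x_0\in D$ is an *$l$-minimal solution* of the problem of minimizing $F$ over $D$ if, for $y\in D$, the relation $F(y)\le^l F(x_0)$ implies $F(x_0)\le^l F(y)$. *Weak $l$-minimal solutions* are defined in the same way with $\ll^l$. The two solution sets are denoted by $E_l(F,D)$ and $W_l(F,D)$.

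**Definition 2.3.** [3] The *oriented distance* to $A\subseteq Y$ is $\Delta_A=d_A-d_{Y\setminus A}$, where $d_A(y)=\inf_{a\in A}\|y-a\|$.

We abbreviate $\Delta=\Delta_{-K}$. By definition, $\Delta$ is real valued and $\Delta\le d_{-K}\le\|\cdot\|$. Moreover, $\Delta(y)<0$ exactly when $y\in-\operatorname{int}K$.

**Lemma 2.1.** *For every $y\in Y$,*

$$\Delta(y)=\inf\{\|y-c\|-r:\ c\in Y,\ r\ge0,\ c+rB_Y\subseteq -K\}.\tag{2.1}$$

*Proof.* The oriented distance from $y$ to the ball $c+rB_Y$ is $\|y-c\|-r$, as one sees by moving along a line through $c$ and $y$. Enlarging a set cannot increase its oriented distance function. This gives "$\le$".

For "$\ge$", use the balls of radius $0$ if $y\notin -K$. If $y\in-K$, use the ball with center $y$ and radius $d_{Y\setminus(-K)}(y)$, which lies in $-K$ because $K$ is closed. □

**Lemma 2.2.** *If $\lambda,\mu>0$ and $y\le\lambda y_1+\mu y_2$, then $\Delta(y)\le\lambda\Delta(y_1)+\mu\Delta(y_2)$.*

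*Proof.* Write $y=\lambda y_1+\mu y_2-k$ with $k\in K$, and take any balls $c_i+r_iB_Y\subseteq-K$, $i=1,2$. Since $K$ is a convex cone, the ball with center $c=\lambda c_1+\mu c_2-k$ and radius $r=\lambda r_1+\mu r_2$ also lies in $-K$. By (2.1),

$$\Delta(y)\le\|y-c\|-r\le\lambda(\|y_1-c_1\|-r_1)+\mu(\|y_2-c_2\|-r_2).$$

Take the infimum over the two balls and use (2.1) again. □

## 3. THE SET SCALARIZATION FUNCTION VIA ORIENTED DISTANCE

For nonempty $A,B\subseteq Y$, the function of Ha [5] is

$$h_K(A,B)=\sup_{b\in B}\inf_{a\in A}\Delta(a-b).$$

The next lemma is known (see [5, 6, 7]). We include its proof to keep the argument self-contained.

**Lemma 3.1.** *If $A$ and $B$ are nonempty and $K$-bounded, then $h_K(A,B)$ is finite and $h_K(B,B)=0$.*

*Proof.* Put $m(A)=\sup_{a\in A}\Delta(-a)$. This is finite, since $A\subseteq\tau B_Y+K$ gives $m(A)\le\tau$. The same holds for $m(B)$. By Lemma 2.2,

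$$\Delta(-b)-\Delta(-a)\le\Delta(a-b)\le\Delta(a)+\Delta(-b).$$

Hence $m(B)-m(A)\le h_K(A,B)\le\Delta(a_0)+m(B)$ for any $a_0\in A$. This proves finiteness and $h_K(B,B)\ge0$. Choosing $a=b$ gives $h_K(B,B)\le\Delta(0)\le0$. □

**Proposition 3.1.** *Let $\lambda,\mu>0$, and let $A,A_1,A_2,B,B_1,B_2$ be nonempty $K$-bounded sets such that*

$$\lambda A_1+\mu A_2\subseteq A+K,\qquad B\subseteq\lambda B_1+\mu B_2.$$

*Then $h_K(A,B)\le\lambda h_K(A_1,B_1)+\mu h_K(A_2,B_2)$.*

*Proof.* Fix $b\in B$ and write $b=\lambda b_1+\mu b_2$ with $b_i\in B_i$. For any $a_1\in A_1$ and $a_2\in A_2$, some $a\in A$ satisfies $a-b\le\lambda(a_1-b_1)+\mu(a_2-b_2)$. By Lemma 2.2,

$$\inf_{a\in A}\Delta(a-b)\le\lambda\Delta(a_1-b_1)+\mu\Delta(a_2-b_2).$$

The infimum of the right side over $a_1$ and $a_2$ is at most $\lambda h_K(A_1,B_1)+\mu h_K(A_2,B_2)$. Now take the supremum over $b$. □

The rest of this section is not needed for the main theorem. We first recover Theorems 3.2 and 3.3 of [8].

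**Corollary 3.1.** *For nonempty $K$-bounded sets, the following inequalities hold:*

*(i) $h_K(A_1+A_2,B_1+B_2)\le h_K(A_1,B_1)+h_K(A_2,B_2)$;*

*(ii) $h_K(A+C,B+C)\le h_K(A,B)$;*

*(iii) $h_K(\operatorname{co}A,\operatorname{co}B)\le h_K(A,B)$.*

*Proof.* Sums and convex hulls of $K$-bounded sets are $K$-bounded. Part (i) is Proposition 3.1 with $\lambda=\mu=1$, and (ii) follows from (i) and $h_K(C,C)=0$. Proposition 3.1 also shows that $b\mapsto h_K(\operatorname{co}A,\{b\})$ is convex. This function is at most $h_K(A,B)$ on $B$, and hence on $\operatorname{co}B$, which gives (iii). □

For the optimality conditions we need the following known characterization (compare [7]).

**Lemma 3.2.** *Let $A$ and $B$ be nonempty, with $B$ being $K$-compact. Then $A\ll^l B$ if and only if $h_K(A,B)<0$.*

*Proof.* Put $g(b)=\inf_{a\in A}\Delta(a-b)$ for $b\in Y$. The relation $A\ll^l B$ means that $g<0$ on $B$, so it follows from $h_K(A,B)<0$.

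Conversely, suppose that $g<0$ on $B$. Lemma 2.2 gives $g(b+w+k)\le g(b)+\|w\|$ for $w\in Y$ and $k\in K$. Thus the sets $U_n=\{g<-1/n\}$ are open and satisfy $U_n+K=U_n$. They increase with $n$ and cover $B$, so one of them contains $B$. For that $n$, we have $h_K(A,B)\le-1/n$. □

## 4. DINI DIRECTIONAL DERIVATIVES WITH APPLICATIONS TO SET OPTIMIZATION

**Definition 4.1.** [8] For $F:X\rightrightarrows Y$ and $x,u\in X$, the *upper* and *lower Dini directional derivatives* are

$$F^{\uparrow}(x,u)=\limsup_{t\downarrow0}\frac{h_K(F(x+tu),F(x))}{t},\qquad F^{\downarrow}(x,u)=\liminf_{t\downarrow0}\frac{h_K(F(x+tu),F(x))}{t}.$$

When they agree, their common value is the *Dini directional derivative* $F'(x,u)$.

The following is Theorem 4.1 of [8], together with the finiteness of the derivative.

**Theorem 4.1.** *Let $F$ be $K$-convex on $X$ with nonempty $K$-bounded values, and let $x\in X$. Then*

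*(i) for every $u\in X$, the derivative $F'(x,u)$ exists, is finite, and satisfies*

$$F'(x,u)=F^{\uparrow}(x,u)=F^{\downarrow}(x,u)=\inf_{s>0}\frac1s\,h_K(F(x+su),F(x));$$

*(ii) $F'(x,\xi u)=\xi F'(x,u)$ for all $u\in X$ and $\xi>0$;*

*(iii) $F'(x,\cdot)$ is convex.*

*Proof.* Put $q_s(u)=h_K(F(x+su),F(x))/s$ for $s>0$. By Lemma 3.1, $q_s(u)$ is finite and $q_s(0)=0$.

Let $r,s,t>0$ satisfy $1/t=1/r+1/s$. The weights $\lambda=t/r$ and $\mu=t/s$ have sum $1$, so $F(x)\subseteq\lambda F(x)+\mu F(x)$ and

$$x+t(u+v)=\lambda(x+ru)+\mu(x+sv).$$

Since $F$ is $K$-convex, Proposition 3.1 applies with $A=F(x+t(u+v))$, $A_1=F(x+ru)$, $A_2=F(x+sv)$ and $B=B_1=B_2=F(x)$. Dividing its conclusion by $t$, we obtain

$$\boxed{\,q_t(u+v)\le q_r(u)+q_s(v)\quad\text{whenever}\quad \frac1t=\frac1r+\frac1s.\,}\tag{4.1}$$

(i). Given $0<t<r$, take $v=0$ and $s=(1/t-1/r)^{-1}$ in (4.1). This gives $q_t(u)\le q_r(u)$, so $\lim_{t\downarrow0}q_t(u)=\inf_{t>0}q_t(u)$. Taking $v=-u$ and $s=1$ gives $q_r(u)\ge-q_1(-u)$ for all $r>0$, so the infimum is finite.

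(ii). Take the infimum over $s$ in the identity $q_s(\xi u)=\xi q_{\xi s}(u)$.

(iii). By (i) and (4.1), $F'(x,u+v)\le q_r(u)+q_s(v)$ for all $r,s>0$. Hence $F'(x,u+v)\le F'(x,u)+F'(x,v)$. Together with (ii), this is convexity. □

**Remark 4.1.** If $X=Y$ and $F(z)=\{z\}$, then $F'(x,\cdot)=\Delta$. The theorem thus contains the convexity of $\Delta$, which is why we proved that fact in Section 2 instead of quoting it.

We now recover Theorems 4.2 and 4.3 of [8]. Let $D\subseteq X$ be convex, let $F$ be $K$-convex on $D$ with nonempty $K$-bounded values there, and let $x_0,y\in D$. For $x=x_0$, $u=y-x_0$, $v=0$ and $0<t<r\le1$, the proof of (4.1) involves only points of the segment $[x_0,y]\subseteq D$. Therefore $F'(x_0,y-x_0)$ exists in $[-\infty,+\infty)$, and

$$F'(x_0,y-x_0)=\inf_{0<s\le1}\frac1s\,h_K\big(F(x_0+s(y-x_0)),F(x_0)\big)\le h_K(F(y),F(x_0)).\tag{4.2}$$

**Theorem 4.2.** *Let $F$ be $K$-convex on a convex set $D$ with nonempty $K$-bounded values, and let $x_0\in D$. If $F'(x_0,u)>0$ for every nonzero $u\in D-x_0$, then $x_0\in E_l(F,D)$.*

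*Proof.* Let $y\in D$ and $F(y)\le^l F(x_0)$. Since $\Delta\le0$ on $-K$, we have $h_K(F(y),F(x_0))\le0$. By (4.2) and the hypothesis, $y=x_0$, and so $F(x_0)\le^l F(y)$. □

**Theorem 4.3.** *Let $F$ be $K$-convex on a convex set $D$ with nonempty $K$-bounded values, and let $x_0\in D$ be such that $F(x_0)$ is $K$-compact. Then $x_0\in W_l(F,D)$ if and only if $F'(x_0,u)\ge0$ for every $u\in D-x_0$.*

*Proof.* By Lemmas 3.1 and 3.2, the relation $F(x_0)\ll^l F(x_0)$ is false. Since $\ll^l$ is transitive, $x_0\in W_l(F,D)$ if and only if no $y\in D$ satisfies $F(y)\ll^l F(x_0)$. By Lemma 3.2, this means that

$$h_K(F(y),F(x_0))\ge0\qquad\text{for all }y\in D.$$

If this holds, then the equality in (4.2) and the convexity of $D$ give $F'(x_0,y-x_0)\ge0$ for all $y\in D$. The converse follows from the inequality in (4.2). □

## 5. CONCLUSIONS

For a $K$-convex mapping with nonempty $K$-bounded values, the existence, finiteness and convexity of the Dini directional derivative come from the single inequality (4.1), and its positive homogeneity comes from a change of variable. The only geometry involved is that a positive combination of two balls in $-K$ is again a ball in $-K$. The same estimates yield the inequalities for $h_K$ in Theorems 3.2 and 3.3 of [8] and, under the hypotheses stated in Section 4, its two optimality conditions. The descriptions of $h_K$ by set inclusions in [8] are neither used nor reproved here.
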